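# The Information Velocity of Packet-Erasure Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a packet stream that crosses a long $d$-dimensional mesh of links with independent identically distributed erasures, from a transmitter that feeds one face of the mesh to a receiver that observes the opposite face. The packet length may grow with the number of hops $r$. We determine the information velocity—the largest number of hops per time step that the stream can reliably sustain—for every width and every rate below capacity, up to factors that depend only on $d$ and on the erasure probability. At a small gap $\delta$ from capacity, the delay per hop of a single cascade is known to be of order $1/\delta$. We prove that, in a mesh of width at least $1/\delta$, it is of order $\log^{3/2}(1/\delta)$ for $d=2$ and is bounded for $d\ge3$. The converse holds even if all erasures are known in advance, whereas the matching scheme uses no feedback and packets of $O(\log^2 r)$ bits. We then show that causal routing without coding or duplication needs a delay of order at least $\log(1/\delta)$ per hop, so that for $d\ge 3$ coding is faster by an unbounded factor. We also find the order of the rate loss of a block message when the number of hops is proportional to the transmission time.

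## I. Introduction

Dense wireless deployments, such as vehicles on a multi-lane highway or sensors spread through a building, carry data over many short and unreliable hops. Two figures of merit compete in them: how much data is carried, and how fast it travels.

The first is well understood. The capacity of a network of packet-erasure links is its minimum cut, and random linear network coding attains it [2], [3].

The second is captured by the *information velocity* (IV), a notion due to Polyanskiy (see [4], and also [5], [6]). For one bit over a cascade of noisy links, Ling and Scarlett [7] bounded the IV, and Scarlett [8] recently gave a multi-letter characterization that extends to messages of sublinear length. Chen and Wang [9] treated multi-bit messages over erasure cascades. The delay of coding over erasure networks of fixed size was studied in [10], [11].

For a stream of positive rate, the two figures of merit interact. Domanovitz, Philosof, and Khina [1] considered a cascade with erasure probability $p$, acknowledgments, and in-order retransmission. They showed that a stream of rate $\lambda$ has IV $V=1-p/(1-\lambda)$; see [12] for a lower bound for Gaussian links. In terms of the gap to capacity $\delta=1-p-\lambda$, the delay per hop is

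$$\frac1V=1+\frac p\delta. \tag{1}$$

The stream thus comes to a halt as its rate approaches capacity. The extension to more general networks is left open in [1, Sec. VII-E] and, to our knowledge, the tradeoff between rate and velocity has so far been determined only for cascades.

In this work, we place $M=m^{d-1}$ cascades (lanes) side by side, join neighboring nodes by links of the same kind, and load the resulting $d$-dimensional mesh with $\lambda$ packets per lane per time step. For $p\in(0,1)$, and packets whose length may grow with the number of hops, we prove that

$$\frac1V\asymp\frac1{M\delta}+\begin{cases}\log^{3/2}\big(e\min\{m,1/\delta\}\big),& d=2,\\ 1,& d\ge3,\end{cases} \tag{2}$$

uniformly in $m$ and $\lambda$. The case $m=1$ recovers the order of (1). For wide meshes, we obtain the following picture.

- *In the plane*, the delay per hop grows as $\log^{3/2}(1/\delta)$ once $m\ge1/\delta$. Neither additional width nor feedback improves this order.
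- *In three or more dimensions*, the velocity stays bounded away from zero at all rates below capacity, provided that $M\ge1/\delta$.
- *Routing cannot match the latter.* A causal policy that neither codes nor duplicates packets has $1/V\ge c\log(1/\delta)$ in every dimension.

Our main step is to reduce the IV, in both directions, to a random variational problem on a single cross-section of the mesh. Close relatives of that problem are well studied, and we borrow their methods. The role of $d=2$ is that of the Imry–Ma argument for the random-field Ising model [13], and our coarse-graining for $d\ge3$ is in the spirit of [14]. The exponent $3/2$ is twice the exponent $3/4$ of Shor [15] and Leighton and Shor [16] for planar matching, which Ding and Wirth [17] linked to the Ising model; see also [18]. Our multiscale construction adapts those of [15], [17], and our planar chaining bound follows Talagrand [19].

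The rest of the paper is organized as follows. Secs. I-A and II give the notation and the setup. Secs. III and IV prove the two halves of (2). Sec. V treats routing and block messages, and Sec. VI discusses the results and their limitations.

### A. Notation

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $p$ and $d$ and may change between occurrences; $C_\epsilon$ may also depend on $\epsilon$. We write $x\asymp y$ if $cy\le x\le Cy$.

Let $\Gamma=\{0,\dots,m-1\}^{d-1}$ and $M=|\Gamma|$. For $\sigma:\Gamma\to\mathbb R$, we denote its average by $\bar\sigma$ and set

$$\|\sigma\|=\sum_x|\sigma(x)|,\qquad \|\nabla\sigma\|=\sum_{\{x,y\}}|\sigma(x)-\sigma(y)|,$$

where the second sum is over pairs of nearest neighbors. A number is identified with the constant function on $\Gamma$. For $u\ge1$, let $g(u)=\log^{3/2}(eu)$ if $d=2$, and $g(u)=1$ if $d\ge3$.

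## II. Communication Setup

*Mesh of erasure links.* Fix $d\ge2$, $m\ge1$, and $p\in(0,1)$, and let $\mu=1-p$. Node $(i,x)$ belongs to *layer* $i\in\{0,\dots,r\}$ and *lane* $x\in\Gamma$. Nearest neighbors are joined by one link in each direction. A link is *forward*, *backward*, or *lateral* if it increases, decreases, or preserves the layer, respectively.

At each time $t=0,1,\dots$, each link $e$ carries one packet of $B$ bits. The packet arrives at time $t+1$ if $F_e(t)=1$ and is erased if $F_e(t)=0$. The variables $F_e(t)$, which for convenience we define for all $t\in\mathbb Z$, are independent identically distributed (i.i.d.) Bernoulli with mean $\mu$. The transmitter controls layer $0$, and the receiver observes layer $r$.

*Source stream.* Let $0<\lambda<\mu$ and $\delta=\mu-\lambda$. The source packets $W_1,W_2,\dots$ are i.i.d. uniform $B$-bit strings, independent of the erasures. Packet $W_j$ reaches the transmitter at time $A_j=\lceil j/(\lambda M)\rceil$.

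*Schemes.* A node has unlimited memory and may send any, possibly randomized, function of what it has received. The packet length $B$ is part of the scheme, and headers count toward it.

*Arrive-failure probability.* For an allowed delay $N$, the receiver outputs an estimate $\hat W_j$ at time $A_j+N$, and

$$P_e(N)=\sup_j\Pr(\hat W_j\ne W_j).$$

*Information velocity.* As in [1], the IV $V$ is the supremum of all $\alpha>0$ for which there are schemes with $r=\lceil\alpha N\rceil$ and $P_e(N)\to0$ as $N\to\infty$. The parameters $p,d,m,\lambda$ are fixed in this limit. Since each hop takes one time step, $V\le1$.

*Cuts.* A cut $\tau$ assigns to each node $v$ the time $\tau(v)\in\{0,1,\dots,\infty\}$ at which it joins the side of the transmitter. We write $\tau_i(x)=\tau((i,x))$ and require $\tau_0=0$. A transmission at time $t$ over $e=(u,v)$ *crosses* the cut if

$$F_e(t)=1\quad\text{and}\quad\tau(u)\le t<\tau(v)-1. \tag{3}$$

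*Goal.* We wish to determine $V$ up to factors that depend on neither $m$ nor $\lambda$.

## III. Upper Bound on the Velocity

In this section, we prove the converse half of (2).

**Theorem III.1.** *The IV satisfies*

$$\frac1V\ge c\left[\frac1{M\delta}+g\big(\min\{m,1/\delta\}\big)\right],$$

*even if all nodes share randomness and know all erasures in advance.*

### A. Reduction to a Single Layer

Let $\xi(x,t)$, for $x\in\Gamma$ and $t\in\mathbb Z$, be i.i.d., each being the difference of two independent Bernoulli variables of mean $\mu$. For $f\in\mathbb Z^\Gamma$ and an integer $h\ge1$, define

$$G(f)=\sum_{x,t}\xi(x,t)\big(\mathbb 1\{t<f(x)\}-\mathbb 1\{t<0\}\big),$$

$$\Phi(h)=\mathbb E\max_{f:\ \max_x|f(x)|\le h}\big\{G(f)-\|\nabla f\|\big\}. \tag{4}$$

The next lemma shows that every layer of relays costs $\Phi(h)$ packets.

**Lemma III.1.** *Let $L\ge2hr$. The mutual information between the source packets and everything the receiver knows at time $L$ is at most $B[\mu M(L+1)-(r-1)\Phi(h)]$ bits.*

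*Proof:* Let $\tau$ be a cut that is determined by the erasures and has $\tau_r=L+1$. Condition on the erasures and on the randomness of the scheme, which are independent of the source. A packet that reaches $v$ before time $\tau(v)$ either crosses the cut or was sent by a node $u$ before time $\tau(u)$. By induction on time, whatever any node $v$ knows before time $\tau(v)$ is a function of the crossing packets. The mutual information is therefore at most $B$ times the expected number of crossings.

We now choose the cut. Let $F_{i,x}$ refer to the forward link into $(i,x)$. For $0<i<r$, let $G_i$ be the functional $G$ of the field

$$\xi_i(x,t)=F_{i+1,x}(2hi+t)-F_{i,x}(2hi+t),$$

let $f_i$ be a corresponding maximizer in (4), and set $\tau_i=2hi+f_i$.

Since $\tau_i(x)$ is nondecreasing in $i$, no backward transmission crosses. The lateral links of layer $i$ contribute at most $\|\nabla f_i\|$ crossings. The forward links contribute at most

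$$\sum_{i=1}^r\sum_x\ \sum_{\tau_{i-1}(x)\le t<\tau_i(x)}F_{i,x}(t)=\Sigma_0-\sum_{i=1}^{r-1}G_i(f_i),$$

where $\Sigma_0$ is the value of the left side when all $f_i$ are zero. Taking expectations and substituting $\mathbb E\Sigma_0=\mu M(L+1)$ completes the proof. ∎

### B. The Cost of a Layer

Let $c_0=p\mu/2$. A sum $Z$ of $n$ of the variables $\xi(x,t)$ is symmetric, with $\mathbb EZ^2=2p\mu n$ and $\mathbb EZ^4\le8p\mu n^2$. Hölder's inequality gives

$$\mathbb E\max\{Z,0\}=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge c_0\sqrt n. \tag{5}$$

**Lemma III.2.**

1. *For every $d$ and $h$, $\Phi(h)\ge c_0\sqrt{Mh}$.*
2. *Let $d=2$. If an integer $K\ge C$ satisfies $8^K\le m$ and $K8^K\le h$, then $\Phi(h)\ge cmK^{3/2}$.*

*Proof:* For the first part, take the better of the constant functions $0$ and $h$, and apply (5).

For the second, let $s=\lfloor c_0^2K/36\rfloor$, which is at least $1$ for $K\ge C$, and let $m'=8^K\lfloor m/8^K\rfloor\ge m/2$. We start from $f=0$ and refine it at levels $k=K,K-1,\dots,1$.

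At level $k$, divide the first $m'$ lanes into intervals of length $\ell=8^k$. For an interval $I=\{y,\dots,y+\ell-1\}$, define a *tent* and a *probe* by

$$\psi_I(x)=s\min\{x-y,\ y+\ell-x\}\,\mathbb 1\{x\in I\},$$

$$R_I=\Big\{(x,t):\ \tfrac\ell4\le x-y<\tfrac{3\ell}4,\ \ -\tfrac{s\ell}8\le t-f(x)<\tfrac{s\ell}8\Big\},$$

where $f$ is the current function. Let $Z_I$ be the sum of $\xi$ over the $s\ell^2/8$ points of $R_I$, and let $\varepsilon_I$ be its sign, with a fair coin breaking ties. Replace $f$ by $f+\varepsilon_I\psi_I$. The final function satisfies $|f|\le s8^K\le h$.

On the lanes of $R_I$, this step moves $f$ by at least $s\ell/4$. All later versions of $f$, and all later probes, lie within $s\sum_{j<k}8^j/2<s\ell/14$ of the updated function. Since $1/4-1/14>1/8$, two facts follow.

- Later probes are disjoint from $R_I$. Hence, given the past, each $Z_I$ is a sum of fresh variables, and the signs $\varepsilon_I$ are i.i.d. uniform.
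- For the final $f$ and every $(x,t)\in R_I$, we have $t<f(x)$ if and only if $\varepsilon_I=1$.

The sum that defines $G(f)$ may be restricted to $|t|\le h$. Its part with $\mathbb 1\{t<0\}$ has mean zero. In its other part, the variables outside the probes have conditional mean zero given the probes and the coins, which determine $f$. Thus, by (5),

$$\mathbb EG(f)=\sum_I\mathbb E\max\{Z_I,0\}\ge Km'c_0\sqrt{s/8}\ge\tfrac13c_0\sqrt s\,Km',$$

where the sum is over the intervals of all levels.

Each difference $f(x+1)-f(x)$ with $x<m'$ is $s$ times a sum of $K$ independent uniform signs, and the other differences vanish. Therefore,

$$\mathbb E\|\nabla f\|\le m's\sqrt K\le\tfrac16c_0\sqrt s\,Km'.$$

Subtracting the two bounds gives $\Phi(h)\ge\frac16c_0\sqrt s\,Km'\ge cmK^{3/2}$. ∎

*Proof of Th. III.1:* Let $\alpha$ be achievable, fix $h$, and take $L=2hr$. At least $\lambda M(L-N)-1$ packets are due by time $L$. By Fano's inequality and their independence, each contributes $(1-o(1))B$ bits to the mutual information in Lem. III.1. Dividing by $Br$ and letting $N\to\infty$ gives $\lambda M(2h-1/\alpha)\le2h\mu M-\Phi(h)$. Since $\lambda<1$,

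$$\frac1V\ge\frac{\Phi(h)}M-2\delta h. \tag{6}$$

First, take $h=\lfloor c_0^2/(16M\delta^2)\rfloor$. If $h\ge1$, then (6) and the first part of Lem. III.2 give

$$\frac1V\ge\frac{c_0}2\sqrt{\frac hM}\ge\frac c{M\delta}.$$

If $h=0$, then $1/(M\delta)\le C$ and the same conclusion follows from $V\le1$. Together with $V\le1$, this settles $d\ge3$.

For $d=2$, also take $K=\lfloor\log_8\min\{m,1/\delta\}\rfloor$ and $h=K8^K$. For $K\ge C$, (6) and the second part of Lem. III.2 give $1/V\ge cK^{3/2}-2K$. This is of order $K^{3/2}$ for large $K$, and $V\le1$ covers bounded $K$. ∎

*Remark III.1.* Without lateral links, the term $\|\nabla f\|$ disappears from (4). Optimizing each lane separately then gives $\Phi(h)\ge c_0M\sqrt h$, and hence $1/V\ge c/\delta$ for every $M$. Coding across the lanes at the two ends alone therefore cannot improve the order of (1).

## IV. Lower Bound on the Velocity

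We now show that Th. III.1 is tight up to a constant factor.

**Theorem IV.1.** *The IV satisfies*

$$\frac1V\le C\left[\frac1{M\delta}+g\big(\min\{m,1/\delta\}\big)\right].$$

*This is attained without feedback and without the backward links, using packets of $B=O(\log^2r)$ bits, where the implied constant may depend on $p,d,m,\lambda$.*

Whereas the converse needed one small cut, here we must show that all cuts are large. We treat one layer in Sec. IV-A and many layers in Sec. IV-B, and construct the scheme in Sec. IV-C.

### A. A Single Layer

An *admissible sequence* of a metric space $(\mathcal T,\rho)$ is a sequence of successively finer partitions, of which the zeroth is trivial and the $n$-th has at most $2^{2^n}$ cells. Let $\Delta_n(\sigma)$ be the diameter of the cell of the $n$-th partition that contains $\sigma$, and let

$$\gamma_2(\mathcal T)=\inf\sup_{\sigma}\sum_{n\ge0}2^{n/2}\Delta_n(\sigma),$$

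where the infimum is over admissible sequences. We use three known results: the generic chaining tail bound, Dudley's bound, and a consequence of Talagrand's ellipsoid theorem.

**Theorem IV.2 ([19, Chs. 2 and 4]).** *The following hold with a universal constant $C$.*

1. *Let $U$ be a process on a finite space $(\mathcal T,\rho)$ with $\mathbb Ee^{s(U(\sigma)-U(\sigma'))}\le e^{s^2\rho(\sigma,\sigma')^2}$ for all real $s$ and all $\sigma,\sigma'$. Then, for $z>0$,*
$$\Pr\Big(\max_{\sigma,\sigma'}|U(\sigma)-U(\sigma')|>C\gamma_2(\mathcal T)+Cz\operatorname{diam}\mathcal T\Big)\le Ce^{-z^2}.$$
2. *If $\mathcal N(y)$ balls of radius $y$ cover $\mathcal T$, then $\gamma_2(\mathcal T)\le C\int_0^\infty\sqrt{\log\mathcal N(y)}\,dy$.*
3. *The set of $1$-Lipschitz functions $\phi$ on $[0,1]$ with $\phi(0)=\phi(1)=0$, under the $L^2$ distance, has an admissible sequence with $\sup_\phi\sum_n4^n\Delta_n(\phi)^2\le C$.*

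We also use a product rule: if $\mathcal T\subseteq\mathcal T_1\times\mathcal T_2$ and $\rho\le\rho_1+\rho_2$, then $\gamma_2(\mathcal T)\le3\gamma_2(\mathcal T_1)+3\gamma_2(\mathcal T_2)$. To see this, take as the $n$-th partition the product of the two $(n-1)$-th partitions.

For $\Lambda\ge0$ and an integer $w\ge1$, let

$$\mathcal T(\Lambda,w)=\{\sigma\in\mathbb Z^\Gamma:\ \|\nabla\sigma\|\le\Lambda,\ 0\le\bar\sigma<w\},$$

with the metric $\rho(\sigma,\sigma')=\|\sigma-\sigma'\|^{1/2}$.

**Lemma IV.1.** *The squared diameter of $\mathcal T(\Lambda,w)$ is at most $C(Mw+m\Lambda)$. Moreover, for every $\epsilon\in(0,1)$,*

$$\gamma_2(\mathcal T(\Lambda,w))\le\epsilon\Lambda+C_\epsilon Mg(m)+C\sqrt{Mw}.$$

*Proof:* The first claim follows from the discrete Poincaré inequality $\|\sigma-\bar\sigma\|\le Cm\|\nabla\sigma\|$.

For the second, write $\sigma$ as the sum of $\lfloor\bar\sigma\rfloor$ and a member of $\mathcal T(\Lambda,1)$. By Dudley's bound, the constant functions $0,\dots,w-1$ form a set with $\gamma_2\le C\sqrt{Mw}$. By the product rule, it remains to treat $\mathcal T=\mathcal T(\Lambda,1)$. Increasing $\Lambda$ by at most $M$, we may assume that $\Lambda=\kappa M$ for an integer $\kappa\ge1$.

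*The case $d=2$.* Since $|\sigma(0)|\le\Lambda+1$, each $\sigma\in\mathcal T$ is the difference of two members of the set $\mathcal M$ of nondecreasing functions $\Gamma\to\{0,\dots,3\Lambda\}$. Hence $\gamma_2(\mathcal T)\le6\gamma_2(\mathcal M)$.

Rescale the graph of $\sigma\in\mathcal M$ to a staircase from $(0,0)$ to $(1,1)$ in the $(x,y)$ plane. In the coordinates $(x+y)/2$ and $(y-x)/2$, this staircase is the graph of a $1$-Lipschitz function $\phi_\sigma$ that vanishes at $0$ and $1$. Computing the area between two staircases in both coordinate systems gives

$$\|\sigma-\sigma'\|=6m\Lambda\,\|\phi_\sigma-\phi_{\sigma'}\|_{L^1}\le6m\Lambda\,\|\phi_\sigma-\phi_{\sigma'}\|_{L^2}.$$

Furthermore, $|\mathcal M|\le(3\Lambda+1)^m\le2^{2^K}$ for some positive integer $K\le C\log(e\kappa m)$. Partition $\mathcal M$ according to the third part of Th. IV.2 for $n<K$, and into singletons for $n\ge K$. Then

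$$\begin{aligned}\gamma_2(\mathcal M)&\le\sqrt{6m\Lambda}\ \sup_\phi\sum_{n<K}\big(2^n\Delta_n(\phi)\big)^{1/2}\\&\overset{(a)}\le Cm\sqrt\kappa\,K^{3/4}\\&\overset{(b)}\le Cm\big(\sqrt{\kappa g(m)}+\kappa^{3/4}\big),\end{aligned}$$

where (a) is Hölder's inequality with exponents $4$ and $4/3$, and (b) holds since $\log^{3/4}\kappa\le C\kappa^{1/4}$. Young's inequality yields the claim.

*The case $d\ge3$.* For an integer $1\le\ell\le m$, divide $\Gamma$ into a grid of $n=\lfloor m/\ell\rfloor^{d-1}\asymp M\ell^{1-d}$ boxes with sides in $[\ell,2\ell)$. For $\zeta\in(0,1]$, approximate $\sigma$ on each box by its average there, rounded to a multiple of $\zeta\kappa\ell$. By the Poincaré inequality, the error in $\|\cdot\|$ is at most $C\ell\Lambda$. For $\ell=1$, it is at most $\zeta\Lambda$.

We next count these approximations. The Poincaré inequality on unions of two adjacent boxes shows that the absolute differences between adjacent averages sum to at most $C\ell^{2-d}\Lambda$. In units of $\zeta\kappa\ell$, the rounded values therefore have total variation at most $Cn/\zeta$. Since $0\le\bar\sigma<1$, each of them is also at most $Cn/\zeta$ in magnitude.

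An approximation is specified by one value and by the differences along a spanning tree of the boxes. This is a vector in $\mathbb Z^n$ of $\ell^1$ norm at most $Cn/\zeta$, and there are at most $(C/\zeta)^n$ such vectors. Consequently,

$$\log\mathcal N\big(\sqrt{u\Lambda}\big)\le\begin{cases}CM\log(C/u),&u\le1,\\ CMu^{1-d},&u\ge1.\end{cases}$$

Here we use $\ell=1$ for $u\le C$, and $\zeta=1$ with $\ell$ of order $u$ for $C\le u\le Cm$. For larger $u$, one ball suffices. Dudley's bound now gives

$$\gamma_2(\mathcal T)\le C\sqrt{M\Lambda}\left(\int_0^1\sqrt{\frac{\log(C/u)}u}\,du+\int_1^\infty u^{-d/2}\,du\right)\le C\sqrt{M\Lambda},$$

where the second integral converges since $d\ge3$. Young's inequality again yields the claim. ∎

Consider now a process $U$ on $\mathbb Z^\Gamma$ that satisfies

$$\mathbb Ee^{s(U(\sigma)-U(\sigma'))}\le e^{ds^2\|\sigma-\sigma'\|}\qquad\text{for all }s,\sigma,\sigma'. \tag{7}$$

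For $t\in\mathbb Z$, let

$$\Xi_U(t)=\sup_{\sigma:\ t\le\bar\sigma<t+w}\Big\{|U(\sigma)-U(t)|-\frac\mu6\|\nabla\sigma\|\Big\}.$$

**Lemma IV.2.** *There is $c_1>0$, depending only on $p$ and $d$, such that for $0<s\le c_1/m$,*

$$\log\mathbb Ee^{s\Xi_U(t)}\le C\big(1+sMg(m)+s^2Mw\big).$$

*Proof:* By translation, assume $t=0$. Let $U_j^*$ be the maximum of $|U(\sigma)-U(0)|$ over $\mathcal T_j=\mathcal T(2^j/s,w)$. If $j\ge0$ is the smallest index with $\sigma\in\mathcal T_j$, then $s\|\nabla\sigma\|\ge(2^j-1)/2$. Hence

$$e^{s\Xi_U(0)}\le\sum_{j\ge0}\exp\Big\{sU_j^*-\frac\mu{12}(2^j-1)\Big\}.$$

Moreover,

$$\begin{aligned}\log\mathbb Ee^{sU_j^*}&\overset{(a)}\le C\big(1+s\gamma_2(\mathcal T_j)+s^2(\operatorname{diam}\mathcal T_j)^2\big)\\&\overset{(b)}\le C(\epsilon+sm)2^j+C_\epsilon\big(1+sMg(m)+s^2Mw\big),\end{aligned}$$

where (a) follows by integrating the tail bound of Th. IV.2, and (b) follows from Lem. IV.1 and $s\sqrt{Mw}\le1+s^2Mw$. Choose $\epsilon$ and $c_1$ so that $C(\epsilon+c_1)\le\mu/24$, and sum over $j$. ∎

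### B. Many Layers

Let $0\le a<b\le r$, and let $\sigma=(\sigma_a,\dots,\sigma_b)$ assign an integer time to each node in layers $a$ through $b$. For a link $e=(u,v)$, set

$$n_e(\sigma)=\sum_{\sigma(u)\le t<\sigma(v)}F_e(t).$$

Let $\mathcal C(\sigma)$ be the sum of $n_e(\sigma)$ over the forward and lateral links that end in layers $a+1,\dots,b$. Finally, let

$$\nu=\lambda+\frac\delta2,\qquad\theta=\min\Big\{\frac\delta2,\ \frac{c_1}{4m}\Big\}.$$

**Lemma IV.3.** *There is $H\le C(1/\delta+Mg(m))$ with the following property. Fix $a<b$, two constant functions $\sigma_a$ and $\sigma_b$, and $z>0$. With probability at least $1-e^{-\theta z}$, simultaneously for all $\sigma_{a+1},\dots,\sigma_{b-1}$,*

$$\mathcal C(\sigma)\ge\nu M(\sigma_b-\sigma_a)+\frac\mu2\sum_{a<i<b}\|\nabla\sigma_i\|-(b-a)H-z. \tag{8}$$

*Proof:* We first separate the means from the fluctuations. Define the walk $S_e$ by $S_e(0)=0$ and $S_e(t+1)-S_e(t)=F_e(t)-\mu$. For $f\in\mathbb Z^\Gamma$, let $X_i(f)=\sum_xS_{i,x}(f(x))$, where $S_{i,x}$ belongs to the forward link into $(i,x)$. Define $Y_i(f)$ by requiring that the lateral links of layer $i$ contribute $\mu\|\nabla f\|+Y_i(f)$ to $\mathcal C$ when $\sigma_i=f$. Thus $Y_i$ vanishes on constant functions.

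The difference $X_i(f)-X_i(f')$ is a signed sum of $\|f-f'\|$ independent centered Bernoulli variables. The same holds for $Y_i$ with at most $4(d-1)\|f-f'\|$ variables, since each node is an endpoint of at most $4(d-1)$ lateral links. By Hoeffding's lemma, both processes satisfy (7).

For every link, $n_e(\sigma)$ is nonnegative and at least $\mu(\sigma(v)-\sigma(u))+S_e(\sigma(v))-S_e(\sigma(u))$. With $y_i=\bar\sigma_i-\bar\sigma_{i-1}$, the forward links into layer $i$ therefore contribute at least

$$\nu My_i+\frac\delta2M|y_i|-|X_i(\sigma_i)-X_i(\sigma_{i-1})|. \tag{9}$$

Indeed, for $y_i\ge0$ this follows from $\nu+\delta/2=\mu$, and for $y_i<0$ the expression (9) is nonpositive.

Let $w=\lceil1/(\theta\delta M)\rceil$ and $t_i=w\lfloor\bar\sigma_i/w\rfloor$, so that $|y_i|\ge|t_i-t_{i-1}|-w$. For $t',t\in w\mathbb Z$, define

$$Z_i(t',t)=|X_i(t)-X_i(t')|+\Xi_{X_i}(t')+\Xi_{X_i}(t)+\Xi_{Y_i}(t)-\frac\delta2M\big(|t-t'|-w\big).$$

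Sum (9) and the lateral contributions over $i$, and bound the fluctuations using the definition of $\Xi$. Each term $\frac\mu6\|\nabla\sigma_i\|$ is spent three times, which leaves

$$\mathcal C(\sigma)\ge\nu M(\sigma_b-\sigma_a)+\frac\mu2\sum_{a<i<b}\|\nabla\sigma_i\|-\sum_{i=a+1}^bZ_i(t_{i-1},t_i). \tag{10}$$

It remains to bound the last sum uniformly. We have $1\le\theta\delta Mw\le1+\theta M$ and $\theta\le\delta/2$. Hence

$$\begin{aligned}\log\mathbb Ee^{\theta Z_i(t',t)}&\overset{(a)}\le C\big(1+\theta Mg(m)\big)+\frac{\theta^2-\theta\delta}2M|t-t'|\\&\overset{(b)}\le C\big(1+\theta Mg(m)\big)-\frac{|t-t'|}{4w},\end{aligned}$$

where (a) follows from Hölder's inequality with four equal exponents, Hoeffding's lemma for the first term of $Z_i$, and Lem. IV.2 with $s=4\theta$ for the next three; and (b) follows from the choice of $\theta$ and $w$.

Summing the geometric series gives $\sum_{t\in w\mathbb Z}\mathbb Ee^{\theta Z_i(t',t)}\le e^{\theta H}$, with $H=C(1/\theta+Mg(m))$. Since $m\le M$, this $H$ satisfies the stated bound.

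The processes $Z_i$ depend on disjoint sets of links and are thus independent, and $t_a$ is fixed. Therefore,

$$\mathbb E\sum_{t_{a+1},\dots,t_b\in w\mathbb Z}\exp\Big\{\theta\sum_{i=a+1}^bZ_i(t_{i-1},t_i)\Big\}\le e^{\theta H(b-a)}.$$

By Markov's inequality, with probability at least $1-e^{-\theta z}$ all the sums $\sum_iZ_i(t_{i-1},t_i)$ are at most $(b-a)H+z$. Substituting this in (10) proves (8). ∎

### C. The Coding Scheme

We use random linear network coding [2], [3] within generations, each of which occupies its own slanted strip of space and time. Let

$$Q=\Big\lceil\frac{H+2dM}{\nu M}\Big\rceil,\qquad T=\Big\lceil\frac{32\log r}{\theta\delta M}\Big\rceil,\qquad k=\Big\lfloor\Big(\lambda+\frac\delta4\Big)MT\Big\rfloor,$$

and let $q\in[r^3,2r^3)$ be a power of two. Since $\nu\ge\mu/2$,

$$Q\le C\Big(\frac1{M\delta}+g(m)\Big). \tag{11}$$

A packet consists of a header of $k$ symbols of $\mathbb F_q$ and a payload of $\lceil16/\delta\rceil k$ symbols, so that $B=O(\log^2r)$.

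**Scheme.**

*Transmitter:* Generation $j$ consists of the source packets that arrive during $((j-1)T,jT]$. At time $jT$, their bits are repacked into $k$ payloads, whose headers are the $k$ unit vectors. This is possible for large $r$, since then $k(1-\delta/16)\ge\lambda MT+1$.

*Node in layer $i<r$:* Let $J_i=[iQ,iQ+T)$. At each time in $jT+J_i$, the node sends on each of its forward and lateral links an independent, uniformly random linear combination of the packets of generation $j$ that it holds.

*Receiver:* Decodes a generation when the headers that it has received have rank $k$.

*Proof of Th. IV.1:* If a generation is decoded, each of its packets has delay at most $rQ+2T$. We show that a generation fails with probability $o(1/r)$. Fix one, measure time from its start, and consider only its own transmissions.

*Step 1: Confining a cut to the strip.* Let $\tau$ be any cut with $\tau_r=\infty$, and let $\sigma_i(x)$ be the point of $[iQ,iQ+T]$ nearest to $\tau_i(x)$. Thus $\sigma_0=0$ and $\sigma_r=rQ+T$. Call layer $i$ *interior* if

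$$iQ<\sigma_i(x)\le iQ+T-Q\qquad\text{for all }x.$$

We compare the crossings on a link $e=(u,v)$ with $n_e(\sigma)$.

For a lateral link of layer $i$, the times $t\in J_i$ with $\tau(u)\le t<\tau(v)$ form exactly the interval $[\sigma(u),\sigma(v))$. By (3), there are at least $n_e(\sigma)-1$ crossings.

For a forward link into layer $i$, suppose first that $\sigma(v)>iQ$. Every $t\in[\sigma(u),\sigma(v))$ with $t<iQ+T-Q$ then lies in $J_{i-1}$ and satisfies $\tau(u)\le t<\tau(v)$. This excludes at most $Q$ times, and none if the layer is interior. If instead $\sigma(v)=iQ$, the layer is not interior and $n_e(\sigma)\le Q$. In both cases, there are at least $n_e(\sigma)-1-Q\,\mathbb 1\{i\text{ is not interior}\}$ crossings.

*Step 2: Bounding all cuts.* Let $D=Q+\lceil2MQ/\mu\rceil$, which does not depend on $r$, and take $r$ large enough that $T>2D$. Let $a$ be the last layer with $\max\sigma_a\le aQ+D$. Let $b$ be the first layer after $a$ with $\min\sigma_b\ge bQ+T-D$. Both exist, by the values of $\sigma_0$ and $\sigma_r$.

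For $a<i<b$, we have $\max\sigma_i>iQ+D$ and $\min\sigma_i<iQ+T-D$. If such a layer is not interior, then $\max\sigma_i-\min\sigma_i>D-Q$, and hence

$$\frac\mu2\|\nabla\sigma_i\|\ge MQ. \tag{12}$$

Now raise $\sigma_a$ to the constant $aQ+D$ and lower $\sigma_b$ to the constant $bQ+T-D$. This does not increase $\mathcal C(\sigma)$. Apply Lem. IV.3 with these end values and $z=\delta MT/8$ to each of the at most $r^2$ pairs $(a,b)$. Since $e^{-\theta z}\le r^{-4}$, with probability at least $1-r^{-2}$ the bound (8) holds for all of them. On this event, every cut satisfies

$$\begin{aligned}\#\text{crossings}&\overset{(a)}\ge\mathcal C(\sigma)-2dM(b-a)-MQ\,\big|\{a<i\le b:\ i\text{ is not interior}\}\big|\\&\overset{(b)}\ge\nu M\big((b-a)Q+T-2D\big)-(b-a)(H+2dM)-MQ-z\\&\overset{(c)}\ge\nu M(T-2D)-MQ-\frac{\delta MT}8\\&\overset{(d)}\ge k,\end{aligned}$$

where (a) follows from Step 1, as at most $2dM$ forward and lateral links end in a layer; (b) follows from (8) and (12), with the term $MQ$ accounting for layer $b$; (c) holds by the choice of $Q$; and (d) holds for large $r$, since $T\to\infty$.

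*Step 3: Decoding.* Form the time-expanded graph. Its vertices are the pairs $(v,t)$. It has storage edges $(v,t)\to(v,t+1)$ of infinite capacity, and a unit edge $(u,t)\to(v,t+1)$ for each unerased transmission. Its finite cuts between layers $0$ and $r$ are those bounded in Step 2. By the max-flow min-cut theorem, there are $k$ paths from the transmitter to the receiver that share no transmission.

The determinant of the $k$ headers received at the ends of these paths is a polynomial in the coding coefficients, of degree at most $k(rQ+T)$. It is nonzero, as is seen by forwarding one unit vector along each path. By the Schwartz–Zippel lemma, it vanishes with probability at most $k(rQ+T)/q=o(1/r)$.

A generation thus fails with probability $o(1/r)$. Since $T=O(\log r)$, every $\alpha<1/Q$ is achievable. By (11), this proves the theorem for $d\ge3$, and for $d=2$ with $m\le1/\delta$.

*Step 4: Wide planar meshes.* For $d=2$ and $m>1/\delta$, divide the lanes into bands of widths between $\lceil1/\delta\rceil$ and $2\lceil1/\delta\rceil$. Each band runs the scheme on its proportional share of every generation. The argument above is unaffected by increasing $Q$, the constant in $T$, or the payload length, so the bands may use common values of $Q$, $T$, and $B$. By (11) for each band, $Q\le Cg(1/\delta)$ suffices. ∎

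Ths. III.1 and IV.1 together prove (2). In particular, writing $V=V(\lambda,m)$, we obtain the following dichotomy.

**Corollary IV.1.** *For every $p\in(0,1)$ and $d\ge2$,*

$$\inf_{0<\lambda<1-p}\ \sup_mV(\lambda,m)>0\quad\text{if and only if}\quad d\ge3.$$

## V. Extensions and Related Settings

### A. Routing With Acknowledgments

The natural extension of the scheme of [1] to a mesh is a *routing policy*. Under such a policy, each source packet resides at no more than one node at a time, and it moves when a transmission that carries it succeeds. Routes, priorities, and dropping decisions may depend on all past erasures in the network. A packet fails if it has not reached layer $r$ by its deadline. Let $V_{\rm rt}$ be the IV of this class.

**Theorem V.1.** *For all $d\ge2$, $m\ge1$, and $0<\lambda<\mu$, we have $1/V_{\rm rt}\ge c\log(1/\delta)$.*

*Proof:* Let $\alpha\le1$ be achievable by routing, and let $n=\lceil4/\alpha\rceil$ and $\beta=p^{2d}\mu$. Call packet $j$ *live* during $[A_j,A_j+N)$. At most $MN+1\le Mr/\alpha+1$ packets are live at any time. Hence, for $r\ge3$, at least half of the $(r-1)M$ relays in layers $1,\dots,r-1$ hold fewer than $n$ live packets.

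Divide time into frames of length $n$, and consider such a relay at the start of a frame. Independently of the past, with probability at least $\beta^n$ all of its incoming links are erased throughout the frame, while its outgoing forward link is never erased. At least one unerased use of that link then carries no live packet.

Per frame, the forward links that leave the relays therefore deliver on average at most $(r-1)M(\mu n-\beta^n/2)$ live packets. Each packet that arrives on time needs at least $r-1$ such deliveries. Averaging over a growing number of frames gives

$$\lambda\big(1-P_e(N)\big)\le\mu-\frac{\beta^n}{2n}.$$

Letting $N\to\infty$ yields $\delta\ge\beta^n/(2n)\ge(\beta/2)^n$. The claim follows since $n\le5/\alpha$. ∎

Combining this with Th. IV.1 gives the following.

**Corollary V.1.** *For $d\ge3$ and $M\ge1/\delta$, we have $V/V_{\rm rt}\ge c\log(1/\delta)$.*

### B. Block Messages

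The introduction of [1] points out that capacity depends on the ratio between the number of hops and the transmission time when both grow. Suppose that $\lfloor RMn\rfloor$ packets are available at time $0$ and must all be decoded at time $n$, across $r=\lceil\alpha n\rceil$ hops. Let $\mathsf C(\alpha)$ be the supremum of the rates $R$ for which the schemes of Sec. II can do so with vanishing error probability.

**Corollary V.2.** *For $0<\alpha<1/2$,*

$$\mu-\mathsf C(\alpha)\asymp\sqrt{\frac\alpha M}+\alpha\,g\big(\min\{m,1/\alpha\}\big).$$

*Proof:* For the converse, apply Lem. III.1 and Fano's inequality with $L=n$ and $h=\lceil1/(2\alpha)\rceil-1$. This gives $\mu-\mathsf C(\alpha)\ge\alpha\Phi(h)/M$. The first part of Lem. III.2 yields the first term. Its second part, with the largest admissible $K$, yields the second term when $d=2$ and $\min\{m,1/\alpha\}\ge C$. In the remaining cases the factor $g$ is bounded, and $\mu-\mathsf C(\alpha)\ge\mu\alpha$ because nothing that depends on the message reaches the receiver before time $r$.

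For achievability, take $\delta=\frac\mu4(\sqrt{\alpha/M}+\alpha)$ and let $Q$ be the delay per hop of the scheme of Th. IV.1. We claim that $\mu-\mathsf C(\alpha)\le\delta+\alpha Q$, which is of the stated order. This is trivial if $\alpha Q\ge1$. Otherwise, feed the message to the scheme at rate $\mu-\delta$ during the first $n-rQ-2T$ steps. There are $O(r)$ generations, and each fails with probability $o(1/r)$. ∎

For small $\alpha$, the rate loss is therefore of order $\sqrt\alpha$ on a line. For $m\ge1/\alpha$, it is of order $\alpha\log^{3/2}(1/\alpha)$ in the plane and of order $\alpha$ in higher dimensions.

## VI. Discussion

### A. Resource Pooling

The term $1/(M\delta)$ in (2) is the order of the delay that one expects when the $M$ forward links of a layer share a single queue. The second term is the price of sharing through nearest-neighbor links of bounded rate.

Its dependence on $d$ has a simple heuristic explanation. Shifting a cut by $h$ steps on a patch of side $\ell$ saves about $\sqrt{\ell^{d-1}h}$ forward crossings and adds about $\ell^{d-2}h$ lateral ones. The best $h$ saves about $\ell^{2-d}$ per lane. These savings are summable over dyadic scales for $d\ge3$, whereas all scales contribute for $d=2$.

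### B. Coding as a Substitute for Foresight

In an admission-control problem for a single queue, Spencer, Sudan, and Xu [20] found that the optimal delay grows logarithmically in heavy traffic under causal control, but stays bounded if the future is known. Ths. V.1 and IV.1 display the same contrast for $d\ge3$. The paths in Step 3 of the proof of Th. IV.1 depend on future erasures, yet no node has to find them, since random coding succeeds with high probability whenever they exist.

### C. Remaining Questions

We have not determined the constants in (2). The scheme uses packets whose length grows, although slowly, with the number of hops; for packets of fixed length, only our converse bounds apply. Finally, Ths. III.1 and V.1 bound the delay of routing from below, and we do not know whether any routing policy attains these bounds.

## References

[1] E. Domanovitz, T. Philosof, and A. Khina, "The information velocity of packet-erasure links," arXiv:2201.04257, 2022.

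[2] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] D. S. Lun, M. Médard, R. Koetter, and M. Effros, "On coding for reliable communication over packet networks," *Physical Communication*, vol. 1, 2008.

[4] W. Huleihel, Y. Polyanskiy, and O. Shayevitz, "Relaying one bit across a tandem of binary-symmetric channels," in *Proc. IEEE ISIT*, 2019.

[5] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," in *Proc. ACM STOC*, 1994.

[6] S. K. Iyer and R. Vaze, "Achieving non-zero information velocity in wireless networks," in *Proc. WiOpt*, 2015.

[7] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[8] J. Scarlett, "A multi-letter characterization of information velocity," arXiv:2612.28000, 2026.

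[9] K.-C. Chen and I-H. Wang, "On the information velocity over a tandem of erasure channels," arXiv:2604.13588, 2026.

[10] P. Pakzad, C. Fragouli, and A. Shokrollahi, "Coding schemes for line networks," in *Proc. IEEE ISIT*, 2005.

[11] T. K. Dikaliotis, A. G. Dimakis, T. Ho, and M. Effros, "On the delay advantage of coding in packet erasure networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223, 2023.

[13] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[14] D. S. Fisher, J. Fröhlich, and T. Spencer, "The Ising model in a random magnetic field," *J. Stat. Phys.*, vol. 34, 1984.

[15] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, vol. 6, 1986.

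[16] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[17] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Math. J.*, vol. 172, 2023.

[18] F. Otto, M. Palmieri, and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471, 2025.

[19] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[20] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, 2014.
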